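\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\n}[1]{\Vert #1\Vert}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}

\begin{document}

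\title[Spatial decay beyond bounded commutators]{Spatial decay of perturbations in linear-quadratic optimal control beyond bounded commutators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when localized perturbations of an optimally controlled evolution equation decay exponentially in space, uniformly in the domain and the horizon. For bounded, spatially localized control, observation and weighting operators and a uniformly coercive control cost, this happens if and only if the system is domain-uniformly stabilizable and detectable and the uncontrolled semigroup obeys a uniform exponentially weighted bound up to time one. This removes the bounded commutator hypothesis of G\"ottlich, Oppeneiger, Schaller and Worthmann. For scalar differential operators $p(D)$ on periodic boxes, the weighted bound is equivalent to $|\nabla p|\lesssim 1+|\re p|$. It holds for the linear KdV--Burgers equation and fails for the Schr\"odinger and Airy equations. If $p$ is elliptic of order $m\ge2$, and the system is uniformly stabilizable and detectable with control, observation and weighting given by bounded multipliers, then localized $H^\sigma$ perturbations, $0\le\sigma\le m$, still have an effect $O(r^{-\sigma/(m-1)})$ at distance $r$. In this class both the exponent and the range of $\sigma$ are optimal. Finally, we extend the sufficient condition for exponential decay to well-posed systems with boundary control and observation.
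\end{abstract}
\maketitle

\section{Introduction}

An optimal control problem on a large domain can be treated by local methods only if an error committed in one region has little influence on distant regions. This is not automatic, because the optimality system couples a forward and a backward equation over a horizon that may be arbitrarily long.

The corresponding question in time is closely tied to the turnpike property. Gr\"une, Schaller and Schiela~\cite{GSS} showed for general evolution equations that stabilizability and detectability make the influence of perturbations decay exponentially in time.

Decay in space was proved for nonlinear programs on graphs by Shin, Anitescu and Zavala~\cite{SAZ}. For networks of finite-dimensional systems, recent results cover nonlinear dynamics~\cite{GS} and joint decay in space and discrete time~\cite{ZM}. Elliptic and parabolic equations were treated by G\"ottlich, Schaller and Worthmann~\cite{GSW}. The work closest to the present one is by G\"ottlich, Oppeneiger, Schaller and Worthmann~\cite[Theorems~10 and~13]{GOSW}. They prove exponential decay for domain-uniformly stabilizable and detectable systems with bounded, local control and observation. Their generator $A$ must have the property that
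\begin{equation}\label{eq:S}
S^\mu=e^{\mu\varphi}Ae^{-\mu\varphi}-A,\qquad \varphi(\omega)=|\omega-P|_1,
\end{equation}
is a bounded operator of small norm, and likewise for $A^*$. Among differential operators, this admits only those of order at most one. In \cite[Remark~9]{GOSW} they ask which unbounded $S^\mu$ can be allowed, and name relatively bounded operators among the candidates.

We answer this question with a necessary and sufficient condition. Let the control, observation and weighting operators be bounded and localized (Assumption~\ref{ass:loc}). Theorem~\ref{thm:main} states that the estimate of \cite{GOSW} holds if and only if the system is domain-uniformly stabilizable and detectable and, for one $a>0$, the uncontrolled semigroups satisfy
\begin{equation}\label{eq:loc}
\sup_{\Omega}\ \sup_{0\le t\le1}\ \n{e^{\pm a\varphi}\,\T_\Omega(t)\,e^{\mp a\varphi}}<\infty .
\end{equation}
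No smallness is required, and the decay then holds jointly in space and time. For scalar differential operators $p(D)$ on periodic boxes, Theorem~\ref{thm:symbol} shows that \eqref{eq:loc} means $|\nabla p|\lesssim1+|\re p|$. As a consequence, relative boundedness of $S^\mu$ is not enough: for the periodic Schr\"odinger, Airy and beam equations, the exponential estimate fails for every choice of bounded, localized actuators and sensors.

Our second contribution identifies what is true for such equations. Theorem~\ref{thm:alg} bounds the effect of a perturbation in terms of its regularity, for uniformly stabilizable and detectable systems with multiplicative control and observation and a local relative bound on the commutator. For elliptic symbols of order $m\ge2$ and localized perturbations in $H^\sigma$, the effect at distance $r$ is $O(r^{-\sigma/(m-1)})$. This holds for $\sigma\le m$ with merely measurable actuators and sensors, and for all $\sigma$ with uniformly smooth ones. Theorem~\ref{thm:sharp} shows that neither the exponent nor, in the measurable case, the range of $\sigma$ can be improved. Third, Theorem~\ref{thm:boundary} carries the sufficiency part of Theorem~\ref{thm:main} over to well-posed systems with unbounded control and observation.

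Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:main} contains the characterization. In Section~\ref{sec:examples} we examine \eqref{eq:loc} for equations of higher order. Algebraic decay is the subject of Section~\ref{sec:alg}, and boundary control that of Section~\ref{sec:boundary}. Three auxiliary results are proved in the appendices.

\subsection{Nomenclature}
All spaces are complex; real problems are covered by complexification. A constant is \emph{uniform} if it does not depend on the domain $\Omega$, the horizon $T$ or the perturbation. The symbol $\lesssim$ denotes an inequality up to a uniform constant, which is also independent of the radius $r$ where one occurs. For functions on $[0,T]$ with values in a Hilbert space we set
\[
\n{v}_{2\wedge\infty}=\max\{\n{v}_{L^2},\n{v}_{L^\infty}\},\qquad
\n{f}_{1+2}=\inf_{f=f_1+f_2}\big(\n{f_1}_{L^1}+\n{f_2}_{L^2}\big).
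\]
In \cite{GOSW} the minimum of the $L^1$ and $L^2$ norms is used instead of $\n{\cdot}_{1+2}$. For estimates of linear maps the two choices are equivalent. We write $D=-i\nabla$ and $[A,\chi]=A\chi-\chi A$.

\section{Problem statement}\label{sec:problem}

We adopt the setting of \cite{GOSW}, allowing vector-valued states and arbitrary boundaries.

\begin{definition}
Let $\mathcal O$ be a family of bounded open subsets of $\R^d$. For $\Omega\in\mathcal O$ and $T>0$ the optimal control problem is
\begin{equation}\tag{$\mathrm{OCP}_\Omega^T$}
\begin{gathered}
\min_{(x,u)}\ \frac12\int_0^T\n{C(x(t)-x^{\rm ref})}_Y^2+\n{R(u(t)-u^{\rm ref})}_U^2\dd t\\
\text{s.t.}\quad \dot x=Ax+Bu+f,\qquad x(0)=x^0 .
\end{gathered}
\end{equation}
The following objects depend on $\Omega$, which we usually suppress.
\begin{itemize}
\item $X=L^2(\Omega;\mathbb C^n)$, and $A$ generates a strongly continuous semigroup $\T(t)$ on $X$.
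\item $U$ and $Y$ are $L^2$ spaces of vector-valued functions on measurable subsets of $\Omega$.
\item $B\in L(U,X)$, $C\in L(X,Y)$ and $R\in L(U)$ are uniformly bounded, and $Q:=R^*R\ge\alpha I$ with a uniform $\alpha>0$.
\item $f\in L^1(0,T;X)$, $x^0,x^{\rm ref}\in X$ and $u^{\rm ref}\in U$.
\item $P\in\R^d$ is the centre of the perturbation, and $\varphi(\omega)=|\omega-P|_1$.
\end{itemize}
\end{definition}

\noindent\textbf{Optimality conditions.} Put $G=BQ^{-1}B^*$ and $H=C^*C$. If a residual $\eps=(\eps_1,\eps_2,\eps_3,\eps_4)$ is added to the optimality system, the resulting errors in the state and the adjoint state are the mild solution of
\begin{equation}\label{eq:sys}
\begin{aligned}
-\dot\lambda&=A^*\lambda-Hx+\eps_1,&\qquad\lambda(T)&=\eps_2,\\
\dot x&=Ax+G\lambda+\eps_3,&x(0)&=\eps_4.
\end{aligned}
\end{equation}
The error in the control is $u=Q^{-1}B^*\lambda$. From now on $z=(x,\lambda)$ and $u$ denote these errors. We measure $z$ in $\cZ=C([0,T];X)^2$ and $\eps$ in $\cW=(L^1(0,T;X)\times X)^2$, with
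\[
\n{z}_\cZ=\max\{\n{x}_{2\wedge\infty},\n{\lambda}_{2\wedge\infty}\},\qquad
\n{\eps}_\cW=\n{\eps_1}_{1+2}+\n{\eps_2}+\n{\eps_3}_{1+2}+\n{\eps_4}.
\]
The pairing
\[
(z\mid\eps)=\int_0^T\scp{x}{\eps_1}+\scp{\lambda}{\eps_3}\dd t+\scp{x(T)}{\eps_2}+\scp{\lambda(0)}{\eps_4}
\]
satisfies $\n{z}_\cZ=\sup\{|(z\mid\eps)|:\n{\eps}_\cW\le1\}$ for every $z\in\cZ$.

\begin{definition}[{\cite[Definition~12]{GOSW}}]\label{def:stab}
The system is \emph{domain-uniformly stabilizable} if there are uniformly bounded $K^B\in L(X,U)$ such that the semigroups generated by $A+BK^B$ are bounded by $Me^{-\beta t}$, with uniform $M,\beta>0$. It is \emph{domain-uniformly detectable} if $(A^*,C^*)$ has this property. We denote the feedback for this pair by $K^C$.
\end{definition}

Part (ii) of the next proposition is \cite[Theorem~13]{GOSW} and goes back to \cite{GSS}. A short proof of both parts is included in Appendix~\ref{app:A}.

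\begin{proposition}\label{prop:basic}\hfill
\begin{itemize}
\item[(i)] For each $\eps\in\cW$, system \eqref{eq:sys} has a unique solution $z=:\M^{-1}\eps\in\cZ$. If also $z'=\M^{-1}\eps'$, then
\begin{equation}\label{eq:green}
\int_0^T\scp{Hx}{x'}+\scp{G\lambda}{\lambda'}\dd t
=\int_0^T\scp{x}{\eps_1'}-\scp{\eps_3}{\lambda'}\dd t+\scp{x(T)}{\eps_2'}-\scp{\eps_4}{\lambda'(0)},
\end{equation}
and $(z\mid\eps')=\overline{(z'\mid\eps)}$.
\item[(ii)] If the system is domain-uniformly stabilizable and detectable, then $\n{\M^{-1}}_{L(\cW,\cZ)}\lesssim1$.
\end{itemize}
\end{proposition}

\section{Characterization of exponential decay in space}\label{sec:main}

The idea of this section is to conjugate solution operators with the weight, rather than generators. The weight then need not preserve $D(A)$, and the operator \eqref{eq:S} never appears.

\begin{definition}[Localized operators]
A \emph{weight} on a Banach space is a bounded operator $\psi$ such that $e^{is\psi}$ is an isometry for all $s\in\R$. For a bounded operator $F$ between two spaces with weights, both denoted by $\psi$, put
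\[
F_\zeta=e^{\zeta\psi}Fe^{-\zeta\psi},\qquad\zeta\in\mathbb C.
\]
A family of such operators is \emph{localized} if there are $a,M>0$ with $\n{F_{\pm a}}\le M$ for all its members. The spaces and the weights may vary within the family.
\end{definition}

Unless stated otherwise, the weight is multiplication by $\varphi$. It is bounded for each $\Omega$, and no estimate will depend on its norm. In this language, \eqref{eq:loc} says that the family $(\T_\Omega(t))_{\Omega\in\mathcal O,\,0\le t\le1}$ is localized.

The following lemma is a form of the Combes--Thomas argument~\cite{CT}; compare also Shneiberg's stability theorem~\cite{Shn} and Jaffard's results on inverses of localized matrices~\cite{Jaf}. It derives from mere boundedness the smallness that a Neumann series needs.

\begin{lemma}\label{lem:calc}
Let $(F)$ be a localized family with constants $a,M$.
\begin{itemize}
\item[(i)] We have $\n{F_\zeta}\le M$ for $|\re\zeta|\le a$, and $\n{\psi F-F\psi}\le M/a$.
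\item[(ii)] Sums and products of localized families are localized. In Hilbert spaces, so are adjoints.
\item[(iii)] If all $F$ are invertible and $\n{F^{-1}}\le c$, then $(F^{-1})$ is localized.
\end{itemize}
\end{lemma}
\begin{proof}
The map $\zeta\mapsto F_\zeta$ is entire, and $\n{F_\zeta}$ depends only on $\re\zeta$. The three lines theorem and Cauchy's estimate at $\zeta=0$ give (i). In particular $a$ may be decreased. Hence (ii) follows from $(FF')_\zeta=F_\zeta F'_\zeta$ and $(F^*)_{a}=(F_{-a})^*$. By the Schwarz lemma, $\n{F_\zeta-F}\le2M|\zeta|/a$ for $|\zeta|\le a$. If also $|\zeta|\le a/(4Mc)$, a Neumann series shows that $(F^{-1})_\zeta=(F_\zeta)^{-1}$ has norm at most $2c$.
\end{proof}

\begin{assumption}[Localized input, output and weighting]\label{ass:loc}
The families $(B_\Omega)$, $(C_\Omega)$ and $(Q_\Omega)$ are localized.
\end{assumption}

This holds for operators that commute with $\varphi$, such as control and observation on subdomains. It also holds for integral operators whose kernels have a uniform exponential decay. By Lemma~\ref{lem:calc}, the assumption implies that $G$, $H$ and $Q^{-1}B^*$ are localized.

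\begin{thm}[Characterization of exponential decay]\label{thm:main}
Under Assumption~\ref{ass:loc}, the following statements are equivalent.
\begin{itemize}
\item[(i)] There are $\mu,K>0$ such that, for all $\Omega\in\mathcal O$, $T>0$ and $\eps\in\cW$, the solution of \eqref{eq:sys} satisfies
\begin{equation}\label{eq:exp}
\n{e^{\mu\varphi}z}_\cZ\le K\n{e^{\mu\varphi}\eps}_\cW .
\end{equation}
\item[(ii)] The system is domain-uniformly stabilizable and detectable, and \eqref{eq:loc} holds for some $a>0$.
\item[(iii)] There are $\mu,K>0$ such that, for all $\Omega\in\mathcal O$, $T>0$ and $\eps\in\cW$,
\[
\n{e^{\mu\psi}z}_\cZ+\n{e^{\mu\psi}u}_{2\wedge\infty}\le K\n{e^{\mu\psi}\eps}_\cW
\]
whenever $\psi(t,\omega)=\vartheta\varphi(\omega)+h(t)$ with $\vartheta\in[-1,1]$ and a $1$-Lipschitz function $h:[0,T]\to\R$. Here $\eps_2$ is weighted with $\psi(T,\cdot)$ and $\eps_4$ with $\psi(0,\cdot)$.
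\end{itemize}
\end{thm}

The choice $\psi=|\omega-P|_1+|t-t_0|$ in (iii) gives exponential decay in the space-time distance from $(t_0,P)$.

\begin{proof}
Clearly (iii) implies (i).

\smallskip\noindent\textbf{(ii) $\Rightarrow$ (iii).} Let $M\ge1$ bound \eqref{eq:loc}. Lemma~\ref{lem:calc}(i) and the semigroup property give
\[
\n{\T(t)_\nu}\le M^{1+t},\qquad\n{(\T(t)^*)_\nu}\le M^{1+t}\qquad(t\ge0,\ -a\le\nu\le a).
\]
Put $\kappa=1+a+\log M$ and $\T^\kappa(t)=e^{-\kappa t}\T(t)$. Define $V:\cW\to\cZ$ and $\cN:\cZ\to\cW$ by
\begin{equation}\label{eq:V}
\begin{gathered}
(V\eps)(t)=\Big(\T^\kappa(t)\eps_4+\int_0^t\T^\kappa(t-s)\eps_3(s)\dd s,\ \
\T^\kappa(T-t)^*\eps_2+\int_t^T\T^\kappa(s-t)^*\eps_1(s)\dd s\Big),\\
\cN(x,\lambda)=(\kappa\lambda-Hx,\ 0,\ \kappa x+G\lambda,\ 0).
\end{gathered}
\end{equation}
Writing $A=(A-\kappa)+\kappa$ and $A^*=(A^*-\kappa)+\kappa$ in \eqref{eq:sys}, we see that
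\begin{equation}\label{eq:fix}
z=\M^{-1}\eps\quad\Longleftrightarrow\quad z=V(\eps+\cN z).
\end{equation}

Give $\cZ$ and $\cW$ the weight $\psi$, and regard $V$ and $\cN$ as families indexed by $(\Omega,T,\vartheta,h)$. The family $\cN$ is localized, because it acts pointwise in time and $G,H$ are localized. The kernels of $V_{\pm a}$ have norm at most
\[
e^{-\kappa|t-s|}\,e^{a|t-s|}\,M^{1+|t-s|}=Me^{-|t-s|}.
\]
This includes the terms with $\eps_4$ and $\eps_2$, for which $s=0$ and $s=T$. The function $e^{-t}$ has norm at most one in $L^1$, $L^2$ and $L^\infty$ of $(0,\infty)$. Young's inequality therefore yields $\n{V_{\pm a}}\le M$. Hence $V$ and $I-V\cN$ are localized.

For $w\in\cZ$, the equation $z-V\cN z=w$ reads $z-w=V(\cN w+\cN(z-w))$. By \eqref{eq:fix} its unique solution is $z=w+\M^{-1}\cN w$. Thus
\[
(I-V\cN)^{-1}=I+\M^{-1}\cN,
\]
which is uniformly bounded by Proposition~\ref{prop:basic}(ii). Lemma~\ref{lem:calc} now shows that $\M^{-1}=(I-V\cN)^{-1}V$ is localized, and so is the map $\eps\mapsto u=Q^{-1}B^*\lambda$. This proves (iii).

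\smallskip\noindent\textbf{(i) $\Rightarrow$ (ii).} \emph{Step 1: reversing the weight.} Let $z=\M^{-1}\eps$, $\eps'\in\cW$ and $z'=\M^{-1}(e^{-\mu\varphi}\eps')$. By Proposition~\ref{prop:basic}(i) and \eqref{eq:exp},
\[
|(e^{-\mu\varphi}z\mid\eps')|=|(z'\mid\eps)|=|(e^{\mu\varphi}z'\mid e^{-\mu\varphi}\eps)|\le K\n{\eps'}_\cW\n{e^{-\mu\varphi}\eps}_\cW .
\]
So \eqref{eq:exp} also holds with $-\mu$. By Lemma~\ref{lem:calc}(i) it holds with every $\nu\in[-\mu,\mu]$, and in particular $\n{\M^{-1}}\le K$. After decreasing $\mu$ we may assume that $\n{G_{\pm\mu}}\le c_G$ uniformly.

\emph{Step 2: the uncontrolled semigroup.} Take $T=1$ and $\eps=(0,0,0,x_0)$. Then
\[
\T(t)x_0=x(t)-\int_0^t\T(t-s)G\lambda(s)\dd s .
\]
Multiply by $e^{\nu\varphi}$, where $\nu=\pm\mu$, and take the supremum over $\n{e^{\nu\varphi}x_0}\le1$. By Step~1,
\[
\n{\T(t)_\nu}\le K+Kc_G\int_0^t\n{\T(s)_\nu}\dd s\qquad(0\le t\le1).
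\]
For each $\Omega$ the integrand is bounded and lower semicontinuous. Gronwall's lemma gives $\n{\T(t)_\nu}\le Ke^{Kc_G}$, which is \eqref{eq:loc}.

\emph{Step 3: stabilizability and detectability.} Take $\eps=(0,0,0,x_0)$ and any $T$. The control $u=Q^{-1}B^*\lambda$ and its state satisfy $\int_0^T\n{x}^2+\n{u}^2\dd t\le c\n{x_0}^2$ with a uniform $c$. Extend these controls by zero and pass to a weak limit in $L^2(0,\infty;U)$ along a sequence $T\to\infty$. The states converge weakly at each time, so the same bound holds on $(0,\infty)$.

By linear-quadratic theory \cite[Theorem~6.2.4]{CZ}, the minimum of this infinite-horizon cost equals $\scp{\Pi x_0}{x_0}$ for a bounded operator $\Pi\ge0$, and it is attained by the feedback $K^B=-B^*\Pi$. Thus $\n{\Pi}\le c$, and the closed-loop semigroup $\mathcal S$ satisfies $\int_0^\infty\n{\mathcal S(t)x_0}^2\dd t\le c\n{x_0}^2$.

We follow the constants through Datko's classical argument. By Step~2, Lemma~\ref{lem:calc}(i) and the bounded perturbation theorem, $\n{\mathcal S(t)}\le M_0$ on $[0,1]$ with a uniform $M_0$. For $t\ge1$ we have $\n{\mathcal S(t)x_0}^2\le M_0^2\int_{t-1}^t\n{\mathcal S(s)x_0}^2\dd s$. Hence $\n{\mathcal S(t)}\le M_1$ for all $t\ge0$, with a uniform $M_1$. Consequently
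\[
t\n{\mathcal S(t)x_0}^2\le M_1^2\int_0^t\n{\mathcal S(s)x_0}^2\dd s\le cM_1^2\n{x_0}^2 .
\]
So $\n{\mathcal S(4cM_1^2)}\le\frac12$, which gives uniform exponential stability.

For $\eps=(0,x_0,0,0)$, the function $\lambda(T-\cdot)$ is the state of $(A^*,C^*)$ with initial value $x_0$ and control $-Cx(T-\cdot)$. The same argument therefore proves detectability.
\end{proof}

\begin{remark}
The result of \cite[Theorems~10 and~13]{GOSW} is a special case of (ii)$\Rightarrow$(iii). There $B$ and $C$ commute with the weight, and the proof uses the same property of $Q$. Moreover, $\T(t)_\mu$ is generated by $A+S^\mu$, which is a uniformly bounded perturbation of $A+BK^B$. It is therefore uniformly bounded for $t\le1$. The same holds for $(\T(t)^*)_\mu=(\T(t)_{-\mu})^*$, and \eqref{eq:loc} follows.
\end{remark}

\section{Localized semigroups for equations of higher order}\label{sec:examples}

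Condition \eqref{eq:loc} involves neither the control nor the long-time behaviour. For parabolic equations it follows from a well-known method of Davies~\cite{Dav}.

\begin{example}[Parabolic systems of any order]
Let $\mathcal V$ be a closed subspace of $H^l(\Omega;\mathbb C^n)$ that contains the test functions and is invariant under multiplication by $C^\infty(\R^d)$. Let $-A$ be associated with the form
\[
\mathfrak a(v,w)=\sum_{|\beta|,|\gamma|\le l}\scp{a_{\beta\gamma}\partial^\gamma v}{\partial^\beta w},\qquad v,w\in\mathcal V.
\]
Assume that the coefficients are measurable and uniformly bounded, and that $\re\mathfrak a(v,v)\ge c_0\n{v}_{H^l}^2-c_1\n{v}^2$ with uniform $c_0,c_1>0$. The function $\rho(\omega)=\sum_j(1+(\omega_j-P_j)^2)^{1/2}$ satisfies $0\le\rho-\varphi\le d$ and has bounded derivatives of all positive orders. By the Leibniz rule,
\[
|\mathfrak a(e^{-\nu\rho}v,e^{\nu\rho}v)-\mathfrak a(v,v)|\lesssim|\nu|\,\n{v}_{H^l}^2\qquad(|\nu|\le1).
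\]
For small $|\nu|$ the real part of the conjugated form is thus at least $-c_1\n{v}^2$. Hence $\n{e^{\nu\rho}\T(t)e^{-\nu\rho}}\le e^{c_1t}$, and \eqref{eq:loc} holds.
\end{example}

For constant coefficients we can decide \eqref{eq:loc} completely. By the \emph{periodic setting} we mean the following. The domains are $\Omega_L=(-L,L)^d$, where $L$ ranges over an unbounded subset of $[1,\infty)$, and $P=0$, $n=1$. The generator is $A=p(D)$ with periodic boundary conditions, where $p$ is a complex polynomial with $\sup_{\R^d}\re p<\infty$.

Let $\T_L(t)$ be the semigroup on $\Omega_L$, and let $\T_\infty(t)=e^{tp(D)}$ on $\R^d$. The latter preserves the Schwartz space. Comparing Fourier coefficients gives
\begin{equation}\label{eq:per}
\T_L(t)v=\sum_{j\in\Z^d}(\T_\infty(t)v)(\cdot+2Lj),\qquad v\in C_c^\infty(\Omega_L).
\end{equation}
We shall continue the symbol analytically, a device used in \cite{BPD} to obtain decay of optimal feedback kernels for spatially invariant systems.

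\begin{thm}[Constant coefficients]\label{thm:symbol}
In the periodic setting, \eqref{eq:loc} holds for some $a>0$ if and only if
\begin{equation}\label{eq:symbol}
\sup_{\xi\in\R^d}\frac{|\nabla p(\xi)|}{1+|\re p(\xi)|}<\infty .
\end{equation}
\end{thm}
\begin{proof}
\textbf{Necessity.} By Lemma~\ref{lem:calc}(i), $\n{\varphi\T_L(t)-\T_L(t)\varphi}\le c$ uniformly for $t\le1$. Fix $s\in\{-1,1\}^d$. Let $v,w\in C_c^\infty(\R^d)$ be supported in the open orthant where $\varphi(\omega)=s\cdot\omega$. The commutator of $s\cdot\omega$ with $\T_\infty(t)$ is the Fourier multiplier with symbol $it\,(s\cdot\nabla p)e^{tp}$. Letting $L\to\infty$ in \eqref{eq:per}, we obtain
\[
|\scp{t\,(s\cdot\nabla p)(D)\T_\infty(t)v}{w}|\le c\n{v}\n{w}.
\]
By translation invariance this holds for all $v,w\in C_c^\infty(\R^d)$. Hence $t|s\cdot\nabla p(\xi)|e^{t\re p(\xi)}\le c$ for all $\xi$ and all $t\le1$. Choose $t=(1+|\re p(\xi)|)^{-1}$. Since the vectors $s$ span $\R^d$, \eqref{eq:symbol} follows.

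\smallskip\noindent\textbf{Sufficiency.} Choose $\kappa>0$ such that $g:=\kappa-\re p\ge1$ on $\R^d$. By \eqref{eq:symbol}, $|\nabla g|\le|\nabla p|\lesssim g$, so $\log g$ is Lipschitz. Thus $|\nabla p(\xi+h)|\lesssim g(\xi)$ for $\xi\in\R^d$ and real $h$ with $|h|_\infty\le1$. All norms on the polynomials of a given maximal degree are equivalent, so this bound extends to complex $h$ with $|h|_\infty\le1$. Therefore there is $a>0$ such that
\[
\re p(\xi+i\eta)\le\re p(\xi)+g(\xi)=\kappa\qquad(\xi,\eta\in\R^d,\ |\eta|_\infty\le a).
\]
A shift of contour shows that $e^{\eta\cdot\omega}\T_\infty(t)e^{-\eta\cdot\omega}$ acts on $C_c^\infty(\R^d)$ as the multiplier $e^{tp(\xi+i\eta)}$. For $t\le1$ its norm is at most $e^\kappa$.

Divide $\Omega_L$ into congruent cubes $E_y$ with centres $y$ and side length in $[\frac12,1]$, and continue this tiling to $\R^d$. The choice $\eta_j=a\operatorname{sgn}(y_j-y_j')$ gives $\n{\one_{E_y}\T_\infty(t)\one_{E_{y'}}}\lesssim e^{-a|y-y'|_1}$. On $\Omega_L$, the function $\varphi$ is the $\ell^1$-distance to $2L\Z^d$. Hence $|\varphi(y)-\varphi(y')|\le|y+2Lj-y'|_1$ for $y,y'\in\Omega_L$ and $j\in\Z^d$. With \eqref{eq:per} we find
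\[
\n{\one_{E_y}\T_L(t)_{\pm a/2}\one_{E_{y'}}}\lesssim\sum_{j\in\Z^d}e^{-a|y+2Lj-y'|_1/2}.
\]
The right-hand side has uniformly bounded row and column sums. The Schur test yields \eqref{eq:loc} with $a/2$.
\end{proof}

Condition \eqref{eq:symbol} requires in particular that the group velocity be dominated by the rate of dissipation. In the examples we use the equidistant layout of \cite{GOSW}. That is, $d=1$, $L\in\N$ and $R=I$, while $B$ and $C$ are extension by zero from, and restriction to, the set
\begin{equation}\label{eq:layout}
\Omega_c=\Omega\cap\bigcup_{j\in\Z}(j,j+\ell),\qquad 0<\ell<1\text{ fixed}.
\end{equation}

\begin{example}[KdV--Burgers equation]
Let $A=-\partial_\omega^3+\partial_\omega^2$, so that $p(\xi)=i\xi^3-\xi^2$. The semigroup is not analytic, and commutators with smooth weights have order two. Nevertheless \eqref{eq:symbol} holds. For the layout \eqref{eq:layout}, Poincar\'e's inequality on each interval $(j,j+1)$ gives
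\[
-\re\scp{(A-G)v}{v}=\n{v'}^2+\n{\one_{\Omega_c}v}^2\gtrsim\n{v}^2 ,
\]
and likewise for $A^*$. Theorem~\ref{thm:main} yields exponential decay in space and time.
\end{example}

\begin{corollary}[Failure of exponential decay]\label{cor:neg}
For the Schr\"odinger equation ($A=i\Delta$) and the Airy equation ($A=-\partial_\omega^3$) in the periodic setting, statement (i) of Theorem~\ref{thm:main} is false for all $B,C,R$ satisfying Assumption~\ref{ass:loc}. The same is true for the periodic beam equation $w_{tt}+w_{\omega\omega\omega\omega}=0$ with state $(w_t,w_{\omega\omega})$.
\end{corollary}
\begin{proof}
In the first two cases $\re p=0$ and $\nabla p$ is unbounded. For the beam, $A=J\partial_\omega^2$ with $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. A constant unitary matrix transforms this into $\operatorname{diag}(i\partial_\omega^2,-i\partial_\omega^2)$. So \eqref{eq:loc} fails in each case by Theorem~\ref{thm:symbol}, and Theorem~\ref{thm:main} applies.
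\end{proof}

For $A=i\partial_\omega^2$ and a smooth periodic version $\rho$ of $\varphi$, we have $S^\mu=i(-2\mu\rho'\partial_\omega-\mu\rho''+\mu^2\rho'^2)$. This operator has $A$-bound zero and tends to zero in $L(D(A),X)$ as $\mu\to0$, uniformly in $L$. Thus relative boundedness of $S^\mu$ cannot replace boundedness, even for a unitary group with $B=C=I$.

\section{Algebraic decay for dispersive equations}\label{sec:alg}

For uncontrolled dispersive equations on bounded time intervals, it is classical that spatial decay persists only together with regularity; see \cite{NP} and the references there. We prove an estimate of this kind for the optimality system, uniformly in the domain and the horizon. One difficulty is that $G$ and $H$ are typically indicator functions, which do not preserve $D(A)$.

\subsection{Decay under a relative bound on the commutator}
For $j\ge0$ let $X_j=D(A^j)$ with norm $\n{v}_j^2=\sum_{i\le j}\n{A^iv}^2$, and define $X_j^{\rm d}$ in the same way from $A^*$. The spaces $\cZ_j$ and $\cW_j$ are defined like $\cZ$ and $\cW$, with $x,\eps_3,\eps_4$ taking values in $X_j$ and $\lambda,\eps_1,\eps_2$ taking values in $X_j^{\rm d}$.

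\begin{assumption}\label{ass:alg}
There are an integer $k\ge1$ and numbers $q,b>1$ with the following properties.
\begin{itemize}
\item[(a)] The system is domain-uniformly stabilizable and detectable. Up to restriction and extension by zero, $B$, $C$ and $R$ are multiplications by matrix-valued functions.
\item[(b)] For $0\le j\le k-1$, the operators $G:X_j^{\rm d}\to X_j$ and $H:X_j\to X_j^{\rm d}$ are uniformly bounded.
\item[(c)] For all $\Omega$ and $r\ge1$ there is a measurable $\chi_r:\Omega\to[0,1]$ that vanishes on $\{\varphi<r\}$, equals $1$ on $\{\varphi\ge br\}$, maps $X_k$ into $X_1$, and satisfies
\begin{equation}\label{eq:comm}
\n{[A,\chi_r]v}\lesssim r^{-1}\n{\one_{\{\varphi\ge r\}}v}^{1-1/q}\,\n{v}_k^{1/q}\qquad(v\in X_k).
\end{equation}
The same holds with $A^*$, $X_k^{\rm d}$ and $X_1^{\rm d}$.
\end{itemize}
\end{assumption}

Note that (b) is automatic for $k=1$. The next lemma shows that the optimality system propagates one more degree of regularity than $G$ and $H$ do.

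\begin{lemma}[Uniform regularity]\label{lem:reg}
Under (a) and (b), $\M^{-1}$ maps $\cW_k$ into $\cZ_k$, and $\n{\M^{-1}}_{L(\cW_k,\cZ_k)}\lesssim1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

\begin{thm}[Algebraic decay]\label{thm:alg}
Under Assumption~\ref{ass:alg}, for all $\Omega\in\mathcal O$, $T>0$, $\eps\in\cW$ and $r\ge1$,
\begin{equation}\label{eq:alg}
\begin{split}
\n{\one_{\{\varphi\ge r\}}z}_\cZ+\n{\one_{\{\varphi\ge r\}}u}_{2\wedge\infty}
\lesssim{}&\n{\min\{1,\varphi/r\}^q\,\eps}_\cW\\
&+\inf_{\eps'\in\cW_k}\big(\n{\eps-\eps'}_\cW+r^{-q}\n{\eps'}_{\cW_k}\big).
\end{split}
\end{equation}
\end{thm}

The first term on the right measures how well $\eps$ is localized, and the second how regular it is.

\begin{proof}
By (a) it suffices to estimate $z$. Fix $r_*\ge1$ and put $w=\min\{1,\varphi/r_*\}^q$. Suppose first that $\eps\in\cW_k$. By Lemma~\ref{lem:reg}, $E:=\n{z}_{\cZ_k}\lesssim\n{\eps}_{\cW_k}$. Write $\tau(r)=\n{\one_{\{\varphi\ge r\}}z}_\cZ$.

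Since $z\in\cZ_k$, it solves \eqref{eq:sys} in the strong sense, and $\chi_rz\in\cZ_1$ by (c). As $\chi_r$ commutes with $G$ and $H$,
\[
\chi_rz=\M^{-1}\big(\chi_r\eps-([A^*,\chi_r]\lambda,\,0,\,[A,\chi_r]x,\,0)\big).
\]
We estimate the commutators in $L^2(0,T;X)$ by \eqref{eq:comm} and H\"older's inequality. Proposition~\ref{prop:basic}(ii) then gives
\[
\tau(br)\lesssim\n{\one_{\{\varphi\ge r\}}\eps}_\cW+\tau(r)^{1-1/q}(r^{-q}E)^{1/q}.
\]
For $1\le r\le r_*$ we have $\one_{\{\varphi\ge r\}}\le(r_*/r)^qw$. By Young's inequality there is thus a uniform $c$ with
\[
\tau(br)\le\tfrac12b^{-q}\tau(r)+c\,(r_*/r)^q\,\delta,\qquad\delta:=\n{w\eps}_\cW+r_*^{-q}E .
\]
The function $f(r)=(r/r_*)^q\tau(r)$ therefore satisfies $f(br)\le\frac12f(r)+cb^q\delta$ for $1\le r\le r_*$. On $[1,b]$ we have $f\le b^q\delta$, because $\tau\le E$. Write $r_*=b^jr_0$ with $r_0\in[1,b)$ and iterate $j$ times. This yields $f(r_*)\le(1+2c)b^q\delta$, that is,
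\[
\tau(r_*)\lesssim\n{w\eps}_\cW+r_*^{-q}\n{\eps}_{\cW_k}.
\]
For general $\eps$, apply this estimate to $\eps'$ and Proposition~\ref{prop:basic}(ii) to $\eps-\eps'$, and use $\n{w\eps'}_\cW\le\n{w\eps}_\cW+\n{\eps-\eps'}_\cW$.
\end{proof}

\subsection{Schr\"odinger, Airy and plate equations}

\begin{corollary}\label{cor:sob}
Assume (a) and one of the following.
\begin{itemize}
\item[(i)] We are in the periodic setting, $p$ has degree $m\ge2$, and $1+|p(\xi)|\gtrsim(1+|\xi|)^m$. For some $k\ge1$, the periodic extensions of the functions $G$ and $H$ are uniformly bounded in $W^{m(k-1),\infty}(\R^d)$.
\item[(ii)] The family $\mathcal O$ is arbitrary, and $A=J\Delta$ with the Dirichlet Laplacian $\Delta$ and a unitary matrix $J=-J^*$. In this case put $m=2$ and $k=1$.
\end{itemize}
Then, for $0\le\sigma\le mk$, $r\ge1$ and all $\eps$ for which the right-hand side is finite,
\begin{equation}\label{eq:sob}
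\n{\one_{\{\varphi\ge r\}}z}_\cZ+\n{\one_{\{\varphi\ge r\}}u}_{2\wedge\infty}
\lesssim r^{-\frac{\sigma}{m-1}}\Big(\n{\varphi^{\frac\sigma{m-1}}\eps}_\cW+\n{(I-\Delta)^{\sigma/2}\eps}_\cW\Big).
\end{equation}
Here $\Delta$ is the periodic Laplacian in (i) and the Dirichlet Laplacian in (ii).
\end{corollary}

Case (ii) contains the Schr\"odinger equation and the hinged plate, with state $(w_t,\Delta w)$, on arbitrary bounded open sets.

\begin{proof}
Put $q=mk/(m-1)$ and $b=4d$. Choose smooth $\eta,\chi:\R^d\to[0,1]$ such that $\eta=0$ for $|\omega|_\infty\le1$ and $\eta=1$ for $|\omega|_\infty\ge\frac32$, while $\chi=0$ for $|\omega|_\infty\le2$ and $\chi=1$ for $|\omega|_\infty\ge3$. Set $\eta_r=\eta((\cdot-P)/r)$ and $\chi_r=\chi((\cdot-P)/r)$. Both vanish on $\{\varphi<r\}$, and $\chi_r=1$ on $\{\varphi\ge br\}$.

In case (i), $X_j$ and $X_j^{\rm d}$ coincide with the periodic space $H^{mj}$, with uniformly equivalent norms. This gives (b). If $L\le4r$, then $\varphi<br$ on $\Omega_L$, and we replace $\chi_r$ by $0$. Otherwise $\chi_r$ and $\eta_r$ equal $1$ near $\partial\Omega_L$, so they are smooth periodic functions. The differential operator $[A,\chi_r]$ has order at most $m-1$ and coefficients of size $O(1/r)$, and $\eta_r=1$ near their support. By interpolation,
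\[
\n{[A,\chi_r]v}\lesssim r^{-1}\n{\eta_rv}_{H^{m-1}}\lesssim r^{-1}\n{\eta_rv}^{1-1/q}\n{\eta_rv}_{H^{mk}}^{1/q}.
\]
This implies \eqref{eq:comm}, and $A^*$ is treated in the same way.

In case (ii), $A^*=-A$, and $X_1=\{v\in H_0^1:\Delta v\in L^2\}$ is invariant under $\chi_r$. Testing $\Delta v$ with $\eta_r^2v$ gives
\[
\n{\eta_r\nabla v}^2=-\re\scp{\Delta v}{\eta_r^2v}-2\re\scp{\eta_r\nabla v}{v\nabla\eta_r}\lesssim\n{\one_{\{\varphi\ge r\}}v}\,\n{v}_1 .
\]
Since $[\Delta,\chi_r]v=2\nabla\chi_r\cdot\nabla v+(\Delta\chi_r)v$, we obtain \eqref{eq:comm} with $q=2$.

So Theorem~\ref{thm:alg} applies in both cases. We have $\min\{1,\varphi/r\}^q\le(\varphi/r)^{\sigma/(m-1)}$. Let $\Lambda=r^{1/(m-1)}$, so that $r^{-q}=\Lambda^{-mk}$. Let $\eps'$ be the spectral projection of $\eps$ onto $\{I-\Delta\le\Lambda^2\}$. Then
\[
\n{\eps-\eps'}_\cW+r^{-q}\n{\eps'}_{\cW_k}\lesssim\Lambda^{-\sigma}\n{(I-\Delta)^{\sigma/2}\eps}_\cW ,
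\]
and \eqref{eq:sob} follows from \eqref{eq:alg}.
\end{proof}

\begin{example}[Schr\"odinger equation with equidistant control intervals]\label{ex:schr}
Let $\Omega=(0,L)$ and $A=i\partial_\omega^2$ with Dirichlet conditions, and take the layout \eqref{eq:layout}. We verify (a) by the usual resolvent argument. First,
\[
\n{v}\lesssim\n{v''-sv}+\n{Gv}\qquad(v\in D(A),\ s\in\R).
\]
For $s\ge1$ this follows by testing with $v$. For $s\le1$, variation of constants on $(j,j+1)$ gives $v=v_0+v_1$, where $v_0''=sv_0$ and $\n{v_1}_{L^2(j,j+1)}\le\sinh(1)\n{v''-sv}_{L^2(j,j+1)}$. Moreover $\n{v_0}_{L^2(j,j+1)}\lesssim\n{v_0}_{L^2(j,j+\ell)}$. For bounded $s$ this holds by compactness. As $s\to-\infty$, it holds because the Gram matrix of $e^{\pm i\sqrt{|s|}\omega}$ on $(0,\ell)$ tends to $\ell I$. Summing the squares over $j$ proves the inequality.

For $w=(is-A+G)v$ we have $\n{Gv}^2=\re\scp{w}{v}$, and so $\n{v}\lesssim\n{w}$. Since $A$ has compact resolvent, $is-A+G$ is invertible, with a bound independent of $s$ and $L$. By the Gearhart--Pr\"uss theorem~\cite{Pru}, a contraction semigroup on a Hilbert space is exponentially stable if the resolvent of its generator exists and is bounded on $i\R$. Applied to the orthogonal sum over $L\in\N$, it gives domain-uniform stabilizability. Detectability follows by taking adjoints.

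Hence an initial perturbation in $H^2\cap H_0^1$, supported within a fixed distance of $P$, has an effect $O(r^{-2})$ at distance $r$, uniformly in $L$ and $T$.
\end{example}

\subsection{Optimality of the rates}
Fix $m\ge2$. Consider the periodic setting with $d=1$, $A=-iD^m$ and $L=\pi N^m$ for $N=1,2,\dots$. Let $U=Y=X$, $C=R=I$ and $T=1$. Fix a nonzero $g\in C_c^\infty(-1,1)$, and define the wave packets $w_N(t)=\T_L(t)(e^{iN\omega}g)$.

\begin{lemma}\label{lem:packet}
For fixed $t\in(0,1]$ and $j\in\{0,m\}$, we have $\n{\one_{\{\varphi<tN^{m-1}\}}D^jw_N(t)}=O(1/N)$ as $N\to\infty$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:C}.
\end{proof}

\begin{thm}[Sharpness]\label{thm:sharp}
Both families below satisfy (a). There are $t_0\in(0,1]$ and $c>0$ such that the following hold for $r_N=t_0N^{m-1}$ and all large $N$.
\begin{itemize}
\item[(i)] If $B=I$ and $\eps=(0,0,0,e^{iN\omega}g)$, then $\n{\one_{\{\varphi\ge r_N\}}z}_\cZ\ge c$.
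\item[(ii)] If $B=(1+\frac12\cos N\omega)^{1/2}$ and $\eps=(0,0,0,g)$, then $\n{\one_{\{\varphi\ge r_N\}}z}_\cZ\ge c\,r_N^{-m/(m-1)}$.
\end{itemize}
\end{thm}

In (i), the bracket in \eqref{eq:sob} is $O(N^\sigma)$. So there is no $\sigma\ge0$ for which the factor $r^{-\sigma/(m-1)}$ can be replaced by $o(r^{-\sigma/(m-1)})$. By (ii), estimate \eqref{eq:sob} fails for every $\sigma>m$ if the actuators are only uniformly bounded, even for a fixed smooth perturbation with compact support.

\begin{proof}
Since $A$ is skew-adjoint and $G\ge\frac12$, the feedbacks $K^B=-B^*$ and $K^C=-I$ give (a).

In (i), the solution of \eqref{eq:sys} is
\[
x(t)=\frac{\cosh(1-t)}{\cosh1}\,w_N(t),\qquad\lambda(t)=-\frac{\sinh(1-t)}{\cosh1}\,w_N(t).
\]
As $\n{w_N(t)}=\n{g}$, Lemma~\ref{lem:packet} gives the claim for any $t_0\in(0,1]$.

In (ii), Lemma~\ref{lem:reg} with $k=1$ bounds $x$ and $\lambda$ in $C([0,1];H^m)$, uniformly in $N$. By \eqref{eq:sys} they are also uniformly bounded in $C^1([0,1];X)$. Since $x(0)=g$, identity \eqref{eq:green} gives
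\[
-\scp{g}{\lambda(0)}\ge\int_0^1\n{x}^2\dd t\ge c_0>0
\]
with $c_0$ independent of $N$. Differentiating the variation of constants formula yields
\[
\dot x(t)=\T_L(t)(Ag+G\lambda(0))+\int_0^t\T_L(t-s)G\dot\lambda(s)\dd s .
\]
The group is unitary, and $G=1+\frac14e^{iN\omega}+\frac14e^{-iN\omega}$. Therefore
\[
\scp{\dot x(t)}{w_N(t)}=\scp{Ag+G\lambda(0)}{e^{iN\omega}g}+O(t)=\tfrac14\scp{\lambda(0)}{g}+O(1/N)+O(t),
\]
with constants independent of $t$ and $N$. In the last step we integrated the oscillatory terms by parts, using the $H^1$ bound for $\lambda(0)$. Hence we can fix $t_0$ such that $|\scp{\dot x(t_0)}{w_N(t_0)}|\ge c_0/8$ for all large $N$.

On the other hand, $\scp{\dot x}{w_N}=\scp{x}{A^*w_N}+\scp{G\lambda}{w_N}$ and $\n{A^*w_N}=O(N^m)$. Split both integrals at $\varphi=r_N$ and apply Lemma~\ref{lem:packet} at time $t_0$. This gives
\[
c_0/8\le c_1N^m\n{\one_{\{\varphi\ge r_N\}}z}_\cZ+O(1/N)
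\]
with $c_1$ independent of $N$, which proves (ii).
\end{proof}

\section{Exponential decay under boundary control and observation}\label{sec:boundary}

We now drop the boundedness of $B$ and $C$, and take $R=I$. Let $U$ and $Y$ be $L^2$ spaces with respect to Borel measures on $\overline\Omega$, such as surface or counting measures. For each $\Omega$, consider a well-posed linear system in the sense of \cite{Sta}. It is described by bounded operators
\[
\Sigma_t=\begin{pmatrix}\T(t)&\Phi_t\\ \Psi_t&\Xi_t\end{pmatrix}:X\times L^2(0,t;U)\to X\times L^2(0,t;Y),\qquad(x(0),u)\mapsto(x(t),y).
\]
States are continuous in time, and trajectories can be shifted, restricted and concatenated. A source $\eps_3$ acts by superposition. It adds $\int_0^t\T(t-s)\eps_3(s)\dd s$ to $x(t)$. To the output it adds the integral over $s\in(0,t)$ of $\Psi_{t-s}\eps_3(s)$, delayed by $s$.

Let $\eps\in\cW$, and let $\eps_y\in L^2(0,T;Y)$ and $\eps_u\in L^2(0,T;U)$ be perturbations of the reference output and control. The resulting errors minimize
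\begin{equation}\label{eq:bc}
\tfrac12\n{y-\eps_y}_{L^2}^2+\tfrac12\n{u-\eps_u}_{L^2}^2-\re\int_0^T\scp{x}{\eps_1}\dd t-\re\scp{x(T)}{\eps_2}
\end{equation}
among all trajectories with source $\eps_3$ and $x(0)=\eps_4$. For bounded $B,C$ and $\eps_y=0$, $\eps_u=0$, this is equivalent to \eqref{eq:sys}; see Appendix~\ref{app:A}. The proof below uses the lifting technique of sampled-data control, and hypothesis (ii) is the sampled form of Definition~\ref{def:stab}.

\begin{thm}\label{thm:boundary}
Suppose that there is $\tau>0$ with the following properties.
\begin{itemize}
\item[(i)] The family $(\Sigma_t)_{\Omega\in\mathcal O,\,0<t\le\tau}$ is localized.
\item[(ii)] There are uniformly bounded operators $F:X\to L^2(0,\tau;U)$ and $F':L^2(0,\tau;Y)\to X$ with $\n{\T(\tau)+\Phi_\tau F}\le\frac12$ and $\n{\T(\tau)+F'\Psi_\tau}\le\frac12$.
\end{itemize}
Then \eqref{eq:bc} has a unique minimizer, and there is a uniform $\mu>0$ such that
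\[
\n{e^{\mu\varphi}x}_{2\wedge\infty}+\n{e^{\mu\varphi}u}_{L^2}+\n{e^{\mu\varphi}y}_{L^2}
\lesssim\n{e^{\mu\varphi}\eps}_\cW+\n{e^{\mu\varphi}\eps_y}_{L^2}+\n{e^{\mu\varphi}\eps_u}_{L^2}=:\delta_\mu .
\]
\end{thm}
\begin{proof}
Let $N=\lceil T/\tau\rceil$, $t_j=j\tau$ for $j<N$, $t_N=T$ and $I_j=(t_{j-1},t_j)$. Collect $x_j=x(t_j)$, $u_j=u|_{I_j}$ and $y_j=y|_{I_j}$ in a vector $v$ in the orthogonal sum of the corresponding spaces. Define
\[
\Gamma v=\Big(x_0,\ \big((x_j,y_j)-\Sigma_{|I_j|}(x_{j-1},u_j)\big)_{j=1}^N\Big).
\]
Trajectories correspond to solutions of $\Gamma v=f$, where $f_0=\eps_4$ and $f_j$ is the contribution of the source on $I_j$. For $t\in I_j$,
\begin{equation}\label{eq:between}
x(t)=\T(t-t_{j-1})x_{j-1}+\Phi_{t-t_{j-1}}u_j+\int_{t_{j-1}}^t\T(t-s)\eps_3(s)\dd s .
\end{equation}
Inserting \eqref{eq:between}, the cost becomes $\frac12\n{\Pi v}^2-\re\scp{v}{g}$ plus a constant. Here $\Pi$ is the orthogonal projection onto the components $u_j,y_j$, and $g$ depends linearly on $\eps_1,\eps_2,\eps_y,\eps_u$.

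Let $\mu$ be small. By (i), the weighted norms of the contributions of $I_j$ to $f$ and $g$ through $\eps_3$ and $\eps_1$ are $\lesssim\n{e^{\mu\varphi}\eps_3}_{L^1(I_j)}$ and $\lesssim\n{e^{\mu\varphi}\eps_1}_{L^1(I_j)}$, respectively. Since $\sum_j\n{h}_{L^1(I_j)}^2\lesssim\n{h}_{1+2}^2$ for every $h$, we obtain $\n{e^{\mu\varphi}f}+\n{e^{\mu\varphi}g}\lesssim\delta_\mu$.

The operator $\Gamma$ has a uniformly bounded right inverse. Indeed, given any $f$, solve $\Gamma v=f$ recursively with $u_j=Fx_{j-1}$ for $j<N$ and $u_N=0$. Then $\n{x_j}\le\frac12\n{x_{j-1}}+\n{f_j}$ for $1\le j<N$, so that $\sum_{j<N}\n{x_j}^2\le4\n{f}^2$. The remaining components are controlled because $F$ and $\Sigma_t$ are uniformly bounded.

Next, if $\Gamma v=0$, then $x_0=0$ and
\[
x_j=(\T(\tau)+F'\Psi_\tau)x_{j-1}+\Phi_\tau u_j-F'(y_j-\Xi_\tau u_j)\qquad(1\le j<N).
\]
Also $\n{x_N}\lesssim\n{x_{N-1}}+\n{u_N}$. Hence $\n{v}\lesssim\n{\Pi v}$ on $\ker\Gamma$.

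These two properties are the hypotheses of Brezzi's saddle point theorem~\cite{Bre}. It states that
\[
\mathcal K=\begin{pmatrix}\Pi&\Gamma^*\\ \Gamma&0\end{pmatrix}
\]
is invertible, with a bound depending only on the two constants. The unique minimizer $v$ is the first component of $\mathcal K^{-1}(g,f)$. By (i), $\Gamma$ is localized, and hence so is $\mathcal K$. Lemma~\ref{lem:calc}(iii) gives $\n{e^{\mu\varphi}v}\lesssim\delta_\mu$ for a small uniform $\mu>0$. Finally, \eqref{eq:between} and (i) yield $\sum_j\sup_{t\in I_j}\n{e^{\mu\varphi}x(t)}^2\lesssim\delta_\mu^2$.
\end{proof}

\begin{example}[Finite speed of propagation]
Suppose that the operators $\Sigma_t$, $t\le\tau$, are uniformly bounded and have uniformly bounded bandwidth with respect to the layers $\{j\le\varphi<j+1\}$. This is the case for uniformly well-posed systems with a uniform speed of propagation. Estimating each diagonal separately gives (i).

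A concrete case is a point-controlled chain of transport equations, of the kind studied in \cite{OSW}. Let $x_t=-x_\omega$ between the integers of the periodic interval $(-L,L)$, $L\in\N$, with $P=0$ and
\[
x(j^+,t)=x(j^-,t)+u(j,t),\qquad y(j+\tfrac12,t)=x(j+\tfrac12,t).
\]
Take $\tau=1$. The control $(Fx_0)(j,t)=-x_0(j-t)$ gives $\T(1)+\Phi_1F=0$. The operator $\Psi_1$ is unitary, so we may take $F'=-\T(1)\Psi_1^{-1}$. Thus Theorem~\ref{thm:boundary} applies.
\end{example}

\section{Conclusion and outlook}

For bounded, localized control, observation and weighting, uniform exponential decay of perturbations is equivalent to stabilizability, detectability and a short-time weighted bound for the uncontrolled semigroup. The periodic Schr\"odinger, Airy and beam equations violate this bound. For the dispersive equations of Section~\ref{sec:alg}, the decay is instead algebraic, at a rate set by the regularity of the perturbation.

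We have not optimized the exponential rate $\mu$, and for unbounded control and observation we have proved sufficiency only. Theorem~\ref{thm:sharp}(ii) uses oscillating actuators, so the exact exponent for smooth perturbations in Example~\ref{ex:schr} remains to be determined.

\appendix

\section{Proof of Proposition~\ref{prop:basic}}\label{app:A}

For mild solutions of $\dot x=Ax+f$ and $-\dot\lambda=A^*\lambda+g$ with $f,g\in L^1(0,T;X)$, Fubini's theorem gives
\begin{equation}\label{eq:parts}
\scp{x(T)}{\lambda(T)}-\scp{x(0)}{\lambda(0)}=\int_0^T\scp{f}{\lambda}-\scp{x}{g}\dd t .
\end{equation}

\noindent\textbf{(i)} Let $x$ solve $\dot x=Ax+Bu+\eps_3$, $x(0)=\eps_4$. The functional
\[
u\mapsto\frac12\int_0^T\n{Cx}^2+\n{Ru}^2\dd t-\re\int_0^T\scp{x}{\eps_1}\dd t-\re\scp{x(T)}{\eps_2}
\]
is continuous, strictly convex and coercive on $L^2(0,T;U)$. Define $\lambda$ by the first line of \eqref{eq:sys}. By \eqref{eq:parts}, the gradient of the functional is $Qu-B^*\lambda$. So its minimizer yields a solution of \eqref{eq:sys}.

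Applying \eqref{eq:parts} to $x$ and $\lambda'$ gives \eqref{eq:green} for any two solutions. If $\eps=0$, then \eqref{eq:green} with $z'=z$ shows that $Cx=0$ and $B^*\lambda=0$. Hence $z=0$, which proves uniqueness. The left-hand side of \eqref{eq:green} is Hermitian in $(z,z')$. Equating the right-hand side with its conjugate after exchanging $z$ and $z'$ gives $(z\mid\eps')=\overline{(z'\mid\eps)}$.

\smallskip\noindent\textbf{(ii)} By \eqref{eq:green}, $\n{Cx}_{L^2}^2+\n{B^*\lambda}_{L^2}^2\lesssim\n{z}_\cZ\n{\eps}_\cW$. Rewrite \eqref{eq:sys} as
\begin{align*}
\dot x&=(A^*+C^*K^C)^*x-(K^C)^*Cx+BQ^{-1}B^*\lambda+\eps_3,\\
-\dot\lambda&=(A+BK^B)^*\lambda-(K^B)^*B^*\lambda-C^*Cx+\eps_1 .
\end{align*}
Both leading operators generate uniformly exponentially stable semigroups. Young's convolution inequality gives $\n{z}_\cZ\lesssim\n{z}_\cZ^{1/2}\n{\eps}_\cW^{1/2}+\n{\eps}_\cW$, and therefore $\n{z}_\cZ\lesssim\n{\eps}_\cW$.\qed

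\section{Proof of Lemma~\ref{lem:reg}}\label{app:B}

The operator $A$ is a uniformly bounded perturbation of $A+BK^B$. So there is a uniform $\kappa>0$ with $\n{\T(t)}\lesssim e^{(\kappa-1)t}$. The restrictions of $\T(t)$ to $X_j$ and of $\T(t)^*$ to $X_j^{\rm d}$ obey the same bound. Define $V$ and $\cN$ by \eqref{eq:V} with this $\kappa$.

We show by induction on $j\le k$ that $\M^{-1}:\cW_j\to\cZ_j$ is bounded, uniformly in $\Omega$ and $T$. The case $j=0$ is Proposition~\ref{prop:basic}(ii). Let $1\le j\le k$ and $\n{\eps}_{\cW_j}\le1$. In the following steps, all spatial norms are those of $X_{j-1}$ or $X_{j-1}^{\rm d}$ unless indicated otherwise.

\emph{Step 1: removing the data.} By Young's inequality, $w=V\eps$ satisfies $\n{w}_{\cZ_j}\lesssim1$. The components of $w$ solve the uncoupled equations with generators $A-\kappa$ and $A^*-\kappa$ in the strong sense. Hence $w$ is absolutely continuous, with $\n{\dot w}_{1+2}\lesssim1$. Write $\cN w=(f_1,0,f_3,0)$. By (b),
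\[
\n{f_i}_{2\wedge\infty}+\n{\dot f_i}_{1+2}\lesssim1\qquad(i=1,3).
\]
By \eqref{eq:fix}, $y=(\xi,\eta):=\M^{-1}\eps-w$ equals $\M^{-1}\cN w$. In particular $\xi(0)=0$ and $\eta(T)=0$, and $\n{y}_{\cZ_{j-1}}\lesssim1$ by the induction hypothesis.

\emph{Step 2: difference quotients in time.} For $0<h<\min\{1,T\}$ put $y^h=(y(\cdot+h)-y)/h$, and define $f_i^h$ likewise. Then $y^h$ solves \eqref{eq:sys} on $[0,T-h]$ with data
\[
\big(f_1^h,\ -\eta(T-h)/h,\ f_3^h,\ \xi(h)/h\big).
\]
Each $f_i^h$ is an average of translates of $\dot f_i$, so $\n{f_i^h}_{1+2}\lesssim1$. Furthermore,
\[
\frac{\xi(h)}h=\frac1h\int_0^h\T(h-s)\big(G\eta(s)+f_3(s)\big)\dd s
\]
is uniformly bounded in $X_{j-1}$, by Step~1 and (b). In the same way, $\eta(T-h)/h$ is uniformly bounded in $X_{j-1}^{\rm d}$. The induction hypothesis for the horizon $T-h$ gives $\n{y^h}_{\cZ_{j-1}}\lesssim1$, independently of $h$.

Thus $y$ is a Lipschitz function with values in a Hilbert space. It is therefore differentiable almost everywhere and is the integral of its derivative. Fatou's lemma gives $\n{\dot y}_{2\wedge\infty}\lesssim1$.

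\emph{Step 3: from time to space regularity.} A mild solution with initial value in the domain of the generator and inhomogeneity of class $W^{1,1}$ is a classical solution \cite[Corollary~VI.7.6]{EN}. We apply this in $X_{j-1}$, where the generator has domain $X_j$. Since $\xi(0)=0$ and $G\eta+f_3\in W^{1,1}(0,T;X_{j-1})$, we obtain $\xi\in C([0,T];X_j)$. Moreover,
\[
\n{A\xi}_{2\wedge\infty}=\n{\dot\xi-G\eta-f_3}_{2\wedge\infty}\lesssim1 .
\]
The same argument, backward in time, applies to $\eta$. Hence $\n{y}_{\cZ_j}\lesssim1$, and so $\n{\M^{-1}\eps}_{\cZ_j}\lesssim1$.\qed

\section{Proof of Lemma~\ref{lem:packet}}\label{app:C}

Let $W=\T_\infty(t)(e^{iN\omega}g)$ and $\omega_N=mtN^{m-1}$. For an integer $l\ge0$, the Fourier transform of $(\omega-\omega_N)^lD^jW$ is
\[
e^{-it\xi^m}\big(i\partial_\xi+mt(\xi^{m-1}-N^{m-1})\big)^l\big(\xi^j\,\widehat g(\xi-N)\big).
\]
The function $\xi^{m-1}-N^{m-1}$ is a polynomial in $\xi-N$ with coefficients $O(N^{m-2})$, and $\widehat g$ is a Schwartz function. By Plancherel's theorem,
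\[
\n{(\omega-\omega_N)^lD^jW}_{L^2(\R)}=O\big(N^{j+l(m-2)}\big).
\]
For $\nu\in\Z$ let $I_\nu=\{\omega:|\omega-2L\nu|<tN^{m-1}\}$. Since $m\ge2$ and $L=\pi N^m$, we have $|\omega-\omega_N|\ge(1+|\nu|)\,tN^{m-1}$ on $I_\nu$, for all $\nu$ and all $N\ge m+3$. By \eqref{eq:per},
\[
\n{\one_{\{\varphi<tN^{m-1}\}}D^jw_N(t)}\le\sum_{\nu\in\Z}\n{D^jW}_{L^2(I_\nu)}=O(N^{j-l})\sum_{\nu\in\Z}(1+|\nu|)^{-l}.
\]
The choice $l=m+1$ proves the lemma.\qed

\end{document}
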